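# The Bias of Marginalized Importance Weighting via Action Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginalized inverse propensity score (MIPS) estimator of Saito and Joachims (2022) evaluates a bandit policy by weighting action embeddings instead of actions. Their central theorem gives its exact bias as a sum over pairs of actions. The published proof rests on a lemma established by a long induction, and later papers import that lemma. We give a proof in three displayed equations with no lemma: the mean of the estimator and the true policy value are two sums over the same table, and we subtract them. The proof never divides by the logging probability of an action. It therefore covers unsupported actions, which the theorem's hypothesis allows but the published argument does not handle. We also derive the companion variance and mean squared error formulas, and give a counterexample to a side remark about the variance.

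## 1. Introduction

Off-policy evaluation (OPE) estimates the value of a new policy from data logged by an old one. With many actions, the usual importance weights can be very large or undefined. The MIPS estimator of Saito and Joachims (2022) avoids them by weighting an embedding of the action. It is biased when the embedding omits something that matters for the reward, and Theorem 3.5 of their paper determines this bias exactly. We take this as their main theorem, since it carries the substantial proof and underlies their bias-variance trade-off.

The published proof rewrites the bias by Bayes' rule, expresses the marginal weight as a conditional mean, and centers the rewards. It then applies a summation identity, proved by induction on the number of actions. Later bias analyses cite this identity (Kiyohara et al., 2024; Shimizu et al., 2024), and we know of no published proof of the theorem that avoids it. One can shorten the argument by recognizing a classical covariance identity in it. That still leaves the other steps, and they require the logging policy to support every action of the target policy, which the theorem does not assume.

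We remove both the identity and the steps leading to it. We use pairs of actions from the start, one for each policy, so that the bias is an average difference of two rewards. Collecting the terms $(a,b)$ and $(b,a)$ then gives the theorem. Pairing terms in this way is a classical device. Our contribution is to apply it directly to the two policies, which gives a shorter proof under exactly the stated hypothesis.

## 2. Off-Policy Evaluation

We use the setting of Saito and Joachims (2022), and defer earlier work to Appendix A. The action set $\mathcal A$ is finite and ordered arbitrarily. The data $\mathcal D$ consist of $n$ independent copies of a context, action, embedding and reward,

$$(x,a,e,r)\sim p(x)\,\pi_0(a|x)\,p(e|x,a)\,p(r|x,a,e),\qquad r\in[0,r_{\max}],$$

where $\pi_0$ is the logging policy. The densities $p(e|x,a)$ are taken with respect to a common measure, which may depend on $x$. The sum of the finitely many embedding laws is such a measure, so discrete, continuous and deterministic embeddings are all included.

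With $q(x,a,e):=\mathbb E[r|x,a,e]$, a target policy $\pi$ has value

$$V(\pi):=\mathbb E_{p(x)\pi(a|x)p(e|x,a)}[q(x,a,e)].$$

Put $p(e|x,\pi):=\sum_a\pi(a|x)p(e|x,a)$, and likewise for $\pi_0$. The two importance weights and their estimators are

$$w(x,a):=\frac{\pi(a|x)}{\pi_0(a|x)},\qquad \hat V_{\rm IPS}:=\frac1n\sum_{i=1}^n w(x_i,a_i)r_i,$$

$$w(x,e):=\frac{p(e|x,\pi)}{p(e|x,\pi_0)},\qquad \hat V_{\rm MIPS}:=\frac1n\sum_{i=1}^n w(x_i,e_i)r_i.$$

As usual, $\mathrm{Bias}(\hat V):=\mathbb E_{\mathcal D}[\hat V]-V(\pi)$, and the mean squared error (MSE) is the squared bias plus the variance $\mathbb V_{\mathcal D}[\hat V]$. Three assumptions appear below.

**Assumption 2.1** (Common Support). If $\pi_0(a|x)=0$, then $\pi(a|x)=0$. For such actions we set $w(x,a):=0$.

**Assumption 2.2** (Common Embedding Support). If $p(e|x,\pi_0)=0$, then $p(e|x,\pi)=0$.

**Assumption 2.3** (No Direct Effect). The law $p(r|x,a,e)$ does not depend on $a$.

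The first assumption implies the second. The bias theorem uses only the second.

## 3. The Table of Action Pairs

Fix $(x,e)$ with $p(e|x,\pi_0)>0$, and abbreviate

$$g_a:=\frac{\pi_0(a|x)\,p(e|x,a)}{p(e|x,\pi_0)},\qquad h_a:=\frac{\pi(a|x)\,p(e|x,a)}{p(e|x,\pi_0)},\qquad q_a:=q(x,a,e).$$

Thus $g_a=\pi_0(a|x,e)$ is the conditional law of the logged action. By these definitions,

$$\sum_a g_a=1,\qquad \sum_b h_b=w(x,e),\qquad h_a=g_a\,w(x,a)\ \text{ if }\pi_0(a|x)>0. \tag{1}$$

The proof uses the table with entries $g_ah_b$. Row $a$ sums to $w(x,e)g_a$, which is the weight that MIPS gives to $q_a$. Column $b$ sums to $h_b$, which is the weight that the true value gives to $q_b$.

Table 1 shows this for the toy example of Saito and Joachims (2022, Table 1). There $\pi_0=(0,0.2,0.8)$, $\pi=(0.2,0.8,0)$ and $p(e_1|\cdot)=(0.25,0.5,0.25)$. The weight $w(x,a_1)$ is undefined, but every entry of the table is finite.

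*Table 1. The entries $g_ah_b$ at the embedding $e_1$.*

| | $b=a_1$ | $b=a_2$ | $b=a_3$ | row sum (MIPS) |
|---|---|---|---|---|
| $a=a_1$ | 0 | 0 | 0 | 0 |
| $a=a_2$ | 1/18 | 4/9 | 0 | 1/2 |
| $a=a_3$ | 1/9 | 8/9 | 0 | 1 |
| column sum (true value) | 1/6 | 4/3 | 0 | $w(x,e_1)=3/2$ |

### 3.1. Theoretical Analysis

We begin with the main result.

**Theorem 3.1** (Bias of MIPS; Saito and Joachims, 2022, Theorem 3.5). *Under Assumption 2.2,*

$$\mathrm{Bias}(\hat V_{\rm MIPS})=\mathbb E_{p(x)p(e|x,\pi_0)}\Big[\sum_{a<b}\pi_0(a|x,e)\,\pi_0(b|x,e)\,\big(q(x,a,e)-q(x,b,e)\big)\big(w(x,b)-w(x,a)\big)\Big].$$

*If $\pi_0(a|x)=0$, the product $\pi_0(a|x,e)\,w(x,a)$ is read with the common factor $\pi_0(a|x)$ cancelled, that is, as $h_a$. The proof is in Appendix B.1.*

The last convention is needed because the original statement does not define this product for unsupported actions. Section 4 shows that setting it to zero would make the formula false. When all the weights are defined, the convention plays no role.

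The proof has a simple interpretation. Run the target policy to obtain an action $b$ and an embedding $e$. Then draw a substitute action $a$ from $\pi_0(\cdot|x,e)$. The true value is the mean of $q(x,b,e)$, while the mean of MIPS is that of $q(x,a,e)$. The bias is the mean effect of the substitution. In particular, it vanishes under Assumption 2.3.

For completeness, we also derive the other two identities of the original analysis. Each is asserted whenever its left side is defined, that is, not of the form $\infty-\infty$.

**Theorem 3.2** (MSE Gain and Variance Reduction; Saito and Joachims, 2022, Theorems 3.7 and 3.6). *Suppose Assumption 2.1 holds, and let $B:=\mathrm{Bias}(\hat V_{\rm MIPS})$. Then*

$$n\big(\mathrm{MSE}(\hat V_{\rm IPS})-\mathrm{MSE}(\hat V_{\rm MIPS})\big)=\mathbb E_{x,a,e\sim\pi_0}\Big[\big(w(x,a)^2-w(x,e)^2\big)\,\mathbb E[r^2|x,a,e]\Big]+2V(\pi)B+(1-n)B^2.$$

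*If Assumption 2.3 also holds, then*

$$n\big(\mathbb V_{\mathcal D}[\hat V_{\rm IPS}]-\mathbb V_{\mathcal D}[\hat V_{\rm MIPS}]\big)=\mathbb E_{p(x)p(e|x,\pi_0)}\Big[\mathbb E[r^2|x,e]\;\mathbb V_{\pi_0(a|x,e)}[w(x,a)]\Big]\ge0.$$

*The proof is in Appendix B.2.*

### 3.2. Comparison with the Covariance Argument

The shortest other route we know replaces the original induction with a classical identity. It has three steps.

1. Show that $w(x,e)=\mathbb E_{\pi_0(a|x,e)}[w(x,a)]$.
2. Combine this with the unbiasedness of IPS to write the bias as minus the expected conditional covariance of $w(x,a)$ and $q(x,a,e)$.
3. Prove Korkine's identity, which expresses a covariance as a sum over pairs, by expanding a product of two differences.

Our proof needs no conditional-mean identity, no reference to IPS and no covariance. Its only algebra is to collect $(a,b)$ with $(b,a)$. The saving in length over this route is smaller than the saving over the published proof.

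However, the covariance route does not prove the full theorem, because its first two steps need Assumption 2.1. In Table 1, the conditional mean of $w(x,a)$ is $\frac13\cdot4+\frac23\cdot0=\frac43$, whereas $w(x,e_1)=\frac32$. The published proof uses the same first step. Both arguments would need an additional limiting argument or correction term for unsupported actions, and ours needs neither.

## 4. Exact Evaluation on a Two-Action Example

Take one context, one embedding, and two actions with deterministic rewards $q_1=0$ and $q_2=1$. Let $\pi=(1,0)$ and $\pi_0=(t,1-t)$, where $0\le t<1$. Assumption 2.2 holds and $w(x,e)=1$. Hence MIPS is the sample mean of the rewards, and its bias is $1-t$ because $V(\pi)=0$.

**Can the terms with unsupported actions be dropped?** No. Here $g=(t,1-t)$ and $h=(1,0)$, so Theorem 3.1 gives

$$(g_1h_2-g_2h_1)(q_1-q_2)=1-t$$

for every $t$, as it should. At $t=0$, dropping the pair because $\pi_0(1|x,e)=0$ would give $0$ instead of $1$.

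**Does MIPS reduce the variance when there is a direct effect?** Not always. A remark within Theorem 3.6 of Saito and Joachims (2022) says that the variance reduction stays nonnegative without Assumption 2.3. For $0<t<1$, both support assumptions hold in our example. Yet IPS is identically zero, while MIPS has variance $t(1-t)/n>0$. That remark is therefore false as a comparison of the two variances. The displayed identity of their theorem is unaffected.

## 5. Conclusion and Future Work

The bias formula for MIPS follows from summing one table by rows and by columns. This requires only common embedding support, and it gives the formula a precise meaning for unsupported actions. The related pairwise formulas for clustered, slate and combinatorial actions are natural places to use the same argument.

## A. Related Work

**Bias Formulas for Marginalized Estimators:** The formulas in Theorems 3.1 and 3.2 are due to Saito and Joachims (2022), whose inductive identity is their Lemma B.1. Saito et al. (2023) give a formula of the same shape for a clustered estimator. Kiyohara et al. (2024) and Shimizu et al. (2024) treat slates and combinatorial actions, in both cases by invoking that lemma. Chandak et al. (2025) quote the MIPS formula under embedding support alone and derive an upper bound from it. Betlei (2026) controls the bias of cluster weighting through the disagreement of the two policies inside a cluster, which is close in spirit to the substitution view of Section 3.1.

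**Conditional Importance Sampling:** Rowland et al. (2020) and Liu et al. (2020) study marginal weights as conditional expectations of ordinary weights. Liu et al. also point out that conditioning the weights need not reduce variance, and our counterexample is a small instance of that phenomenon. Taufiq et al. (2023) apply the conditioning viewpoint to MIPS and its generalizations. Appendix B.2 is this standard argument, and we claim no novelty for it.

**Symmetrization and Couplings:** Collecting $(a,b)$ with $(b,a)$ is the device behind the Binet–Cauchy identity and Korkine's identity for Chebyshev's sum inequality (see Mitrinović et al., 1993). The lemma of Saito and Joachims is a weighted form of Korkine's identity. Drawing two variables independently given a shared one is the gluing construction for couplings (Villani, 2009, Chapter 1). These ideas motivated the proof below, which uses none of the cited results.

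## B. Proofs

Throughout, $\bar{\mathbb E}$ denotes expectation over $(x,e)\sim p(x)p(e|x,\pi_0)$.

### B.1. Proof of Theorem 3.1

Given $(x,e)$, the logged action has law $g$. Since $w(x,e)=\sum_b h_b$,

$$\mathbb E_{\mathcal D}[\hat V_{\rm MIPS}]=\bar{\mathbb E}\Big[w(x,e)\sum_a g_aq_a\Big]=\bar{\mathbb E}\Big[\sum_{a,b}g_ah_b\,q_a\Big].$$

The target density $\pi(b|x)p(e|x,b)$ equals $p(e|x,\pi_0)\,h_b$ where $p(e|x,\pi_0)>0$, and it vanishes elsewhere by Assumption 2.2. Since $\sum_a g_a=1$,

$$V(\pi)=\bar{\mathbb E}\Big[\sum_b h_bq_b\Big]=\bar{\mathbb E}\Big[\sum_{a,b}g_ah_b\,q_b\Big].$$

Both quantities are finite, because $0\le q\le r_{\max}$ and $\bar{\mathbb E}[w(x,e)]=1$. Subtract them and collect $(a,b)$ with $(b,a)$:

$$\mathrm{Bias}(\hat V_{\rm MIPS})=\bar{\mathbb E}\Big[\sum_{a,b}g_ah_b\,(q_a-q_b)\Big]=\bar{\mathbb E}\Big[\sum_{a<b}(g_ah_b-g_bh_a)(q_a-q_b)\Big].$$

This is the stated formula, since $g_a=\pi_0(a|x,e)$ and $h_a=\pi_0(a|x,e)\,w(x,a)$. ∎

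### B.2. Proof of Theorem 3.2

Under Assumption 2.1 we have $\pi_0(a|x)w(x,a)=\pi(a|x)$ for every action, so IPS has mean $V(\pi)$. MIPS has mean $V(\pi)+B$. Each estimator is an average of $n$ independent copies of one variable. Writing $S:=\mathbb E[(w(x,a)^2-w(x,e)^2)\,r^2]$ for the difference of the second moments under the logging law, we get

$$n\big(\mathbb V_{\mathcal D}[\hat V_{\rm IPS}]-\mathbb V_{\mathcal D}[\hat V_{\rm MIPS}]\big)=S-V(\pi)^2+\big(V(\pi)+B\big)^2=S+2V(\pi)B+B^2.$$

Subtracting $nB^2$ and conditioning on $(x,a,e)$ in $S$ gives the MSE identity.

Now add Assumption 2.3. Then $B=0$ by Theorem 3.1, and $r$ is independent of $a$ given $(x,e)$. Assumption 2.1 makes $h_a=g_aw(x,a)$ valid for every action, so by (1) the conditional mean of $w(x,a)$ given $(x,e)$ is $w(x,e)$. Conditioning on $(x,e)$ therefore yields

$$S=\bar{\mathbb E}\Big[\mathbb E[r^2|x,e]\;\mathbb V_{\pi_0(a|x,e)}[w(x,a)]\Big],$$

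which is the variance identity. ∎
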